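\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sre}{s_{\mathrm{real}}}
\newcommand{\sar}{s_{\mathrm{arith}}}
\newcommand{\sbit}{s_{\mathrm{bit}}}

\title{Weight Precision and Exact Division in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of ReLU networks that represent exactly a polynomial-time computable piecewise linear function with short rational coefficients. Polynomial size is known to suffice for integer coefficients, whereas the rational case has remained open even with arbitrary real weights. We first show that a network can divide by a variable divisor of an integer $D$ at a cost governed by the number of arithmetic operations needed to compute $D$, rather than by its length. It follows that long weights can save exponentially many neurons, already for the support function of a polygon with short vertices. We then show that, for weights generated by polynomially many arithmetic operations, the rational case is equivalent to the Shub--Smale problem on factorials, and has a negative answer if factoring is hard. For arbitrary real weights, a superpolynomial lower bound would imply $\mathrm P\neq\mathrm{NP}$ over the complex numbers. Finally, using elliptic curves, we prove unconditionally that $b$-bit denominators cost only a factor $2^{O(b^{3/4}\log^{1/4}b)}$ in size.
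\end{abstract}

\section{Introduction}

ReLU networks represent exactly the continuous piecewise linear (CPWL) functions \cite{ABMM}. A basic problem in the theory of their expressivity is to determine which of these functions have \emph{small} networks. Hertrich and Sering \cite{HS} and Hertrich and Loho \cite{HL} asked whether a CPWL function can be computable in polynomial time and still require networks of superpolynomial size.

For functions whose linear pieces have short integer coefficients, it was recently shown that this cannot happen \cite{Barez,BHKLS,KKT}. However, many piecewise linear maps in machine learning have rational coefficients whose denominators change from piece to piece. Examples are values of linear programs, equilibria of ReLU layers, and firing times of spiking neurons. Kolman, Kore\v cek and Tiwary \cite{KKT} treat rational polytopes by adding one gate that solves a linear program. They leave open whether this gate can be removed at polynomial cost, even if multiplication by arbitrary real constants is allowed \cite[Section~1.2]{KKT}. We call this the \emph{rational case}.

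A second question concerns the constants themselves. Hertrich and Sering \cite{HS} ask how much power a network gains from multiplication by arbitrary real numbers. A function with a long coefficient obviously needs long weights, so we take the question in its nontrivial form: if the function has short rational coefficients, can a few long weights do the work of superpolynomially many short ones? For threshold gates on Boolean inputs they cannot \cite{MTT}.

In this work we trace both questions to one operation, the division of a real number by an integer that depends on the input. We relate its cost to a classical quantity in algebraic complexity, the number of ring operations needed to compute a nonzero multiple of $k!$.

\paragraph{Contributions}
We consider exact representation by networks of unrestricted depth and obtain the following results.
\begin{enumerate}[(i)]
\item We turn a straight-line program for an integer $D$ into a ReLU network that divides by the divisors of $D$. Consequently, a polynomial-time CPWL function has a small network whenever the primes in its denominators divide an integer with a short program (Theorems~\ref{thm:division} and~\ref{thm:simulation}).

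\item We settle the question on weight precision. There are polygons with $O(n)$-bit vertices whose support functions are computable in polynomial time and have networks of polynomial size, while every network with rational weights needs $2^{\Omega(n/\log n)}$ bits (Theorem~\ref{thm:gap}).

\item For the rational case with $b$-bit denominators, we construct networks of size $n^{O(1)}2^{O(b^{3/4}\log^{1/4}b)}$ (Corollary~\ref{cor:subexp}). Clearing denominators as in \cite{KKT} gives $n^{O(1)}2^{O(b)}$.

\item We show that the rational case has a positive answer with efficiently generated weights if and only if $k!$ is ultimately easy in the sense of Shub and Smale \cite{SS}. One family of combinatorial cubes is complete for the problem. With such weights, the answer is negative if factoring is hard (Corollaries~\ref{cor:equiv} and~\ref{cor:factoring}).
\end{enumerate}
We do not decide the rational case for entirely unrestricted real weights. For those, we prove that a negative answer would establish the Shub--Smale hypothesis, and hence $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$.

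\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:division} constructs the division network. Section~\ref{sec:precision} treats weight precision, and Section~\ref{sec:rational} gives upper and lower bounds for the rational case. Section~\ref{sec:conclusion} lists the remaining questions. Two longer proofs are in the appendices.

\section{Related work}\label{sec:related}

Our results connect the exact representation of CPWL functions with the complexity of integers. We review the two subjects in turn.

\paragraph{Size of exact ReLU networks}
Polynomial-size networks were constructed for spanning trees and maximum flows in \cite{HS}. Barez \cite{Barez}, Black et al.\ \cite{BHKLS}, and Kolman et al.\ \cite{KKT} obtained them for all integral polytopes with polynomial-time optimization; we rely on \cite[Section~1.3]{KKT} for the content of the first two works. The same holds for rational polytopes whose vertices have a \emph{common} denominator of polynomial length \cite{KKT}. Our Theorem~\ref{thm:simulation} replaces the length of this denominator by the length of a program for it, which can be exponentially smaller. Apart from the division step, its proof uses the methods of these papers. Krishnan and Mossel \cite{KM} prove depth lower bounds for real weights from the rational independence of function values, an argument that we adapt in Proposition~\ref{prop:depth}.

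\paragraph{Complexity of factorials}
Shub and Smale \cite{SS} proved that $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$ unless nonzero multiples of $k!$ can be computed in $(\log k)^{O(1)}$ operations. Alekseev, Grigoriev, Hirsch and Tzameret \cite{AGHT} extract such multiples from the denominators of algebraic refutations of $1+\sum_i2^{i-1}x_i=0$. Our lower bound in Theorem~\ref{thm:cube} transfers their argument to networks; the new part is the matching upper bound. The connection with factoring on average follows an idea of Lipton \cite{Lipton}.

Cheng \cite{Cheng} used Lenstra's elliptic curve method \cite{Lenstra} to compute a multiple of $k!$ in $\exp(O(\sqrt{\log k\log\log k}))$ operations, assuming a conjecture on smooth numbers in short intervals. We obtain a weaker exponent without any conjecture. We are not aware of an earlier unconditional bound of the form $k^{o(1)}$, although the genus-two method of Lenstra, Pila and Pomerance \cite{LPP} offers another way around the same obstacle.

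\section{Network model}\label{sec:model}

The questions above differ in how a weight is charged, so we distinguish three measures of size. All of them are nonuniform. We write $\sigma(t)=\max\{0,t\}$.

\subsection{Networks and programs}

\begin{definition}[ReLU network]
A \emph{network} is a directed acyclic graph with real weights on its edges. Its sources are the inputs and one node of constant value $1$, which supplies the biases. Every other node computes the weighted sum of its predecessors, optionally followed by $\sigma$. The \emph{size} is the number of edges and the \emph{depth} is the length of a longest path. We call the value of a node a \emph{wire}.
\end{definition}

Maxima, minima and absolute values have networks of constant size, and a linear node can be replaced by two ReLUs. Up to a polynomial in the size and the dimension, our size therefore agrees with the neuron count of \cite{HS,HL} and with the size of $(\max,+,-)$ circuits with multiplication by constants.

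\begin{definition}[Straight-line program]
A \emph{program} of length $\ell$ is a sequence $v_0=1,v_1,\dots,v_\ell$ in which each $v_i$, $i\geq1$, is the sum, difference or product of two earlier terms. A \emph{program with division} may also use quotients. For an integer $D$, let $\tau(D)$ be the least length of a program, without division, that contains $D$. Put
\[
u(b)=\min\{\tau(D): D \text{ is a positive multiple of }(2^b)!\}.
\]
The factorial is \emph{ultimately easy} if $u(b)$ is polynomially bounded. The \emph{Shub--Smale hypothesis} states that it is not.
\end{definition}

In a program we have $|v_i|\leq 2^{2^i}$, and an $m$-bit integer has a program of length $O(m)$. Every prime occurs in $k!$ with exponent less than $k$. Squaring $b$ times thus gives
\begin{equation}\label{eq:primes}
u(b)\leq\tau(D)+b\qquad\text{if $D\neq0$ is divisible by all primes $p\leq2^b$.}
\end{equation}

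\begin{definition}[Three sizes]
The \emph{arithmetic size} of a network with rational weights is its size plus the least length of a program with division that contains all its weights. For a CPWL function $f$, we minimize over the networks computing $f$ and write
\begin{itemize}
\item $\sre(f)$ for the least size, with arbitrary real weights;
\item $\sar(f)$ for the least arithmetic size;
\item $\sbit(f)$ for the least total bit length of the weights, written as fractions.
\end{itemize}
Thus $\sre(f)\leq\sar(f)=O(\sbit(f))$.
\end{definition}

\begin{remark}\label{rem:ring}
Since $\sigma(t)\in\{0,t\}$, the output of a network at an integer input lies in every subring of $\R$ that contains $1$ and all the weights.
\end{remark}

\subsection{Efficient functions}

\begin{definition}[Efficient family]
A family of positively homogeneous CPWL functions $f_n\colon\R^{d(n)}\to\R$ is \emph{efficient} if $d(n)$ is polynomially bounded, the coefficients of the linear pieces are fractions with $n^{O(1)}$ bits, and the value of $f_n$ at an integer vector is computed by Boolean circuits of size polynomial in $n$ and the length of the vector.
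\end{definition}

This includes the support functions $h_P(\vec c)=\max_{\vec z\in P}\langle\vec c,\vec z\rangle$ of all families of polytopes considered in \cite[Theorem~1.2]{KKT}. The following example will turn out to be the hardest one.

\begin{example}[Projective cube]\label{ex:cube}
Let $w_i=2^{i-1}$ for $i\in[b]$, let $W_S=\sum_{i\in S}w_i$, and define
\[
C_b=\{\vec z\in\R^{b+1}: z_0+\dots+z_b=1,\ 0\leq z_i\leq w_iz_0\text{ for }i\in[b]\}.
\]
This is the image of the box $\prod_i[0,w_i]$ under the central projection $\vec x\mapsto(1,\vec x)/(1+\sum_ix_i)$. Its support function is therefore
\[
h_b(\vec c)=\max_{S\subseteq[b]}\frac{c_0+\sum_{i\in S}w_ic_i}{1+W_S}.
\]
Clearing denominators shows that $h_b(\vec c)$ is the unique solution $t$ of
\[
t=c_0+\sum_{i=1}^bw_i\,\sigma(c_i-t).
\]
Hence $h_b$ is the equilibrium of one ReLU layer with a single feedback wire. It is also a variant of the firing-time map of a time-to-first-spike neuron, whose description by a centrally projected box is due to Singh, Mont\'ufar and Kutyniok \cite{SMK}. The set $\{i:c_i>t\}$ attains the maximum, so $h_b$ can be evaluated by sorting, and the family is efficient. Finally,
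\begin{equation}\label{eq:values}
h_b(\vec c)=-\frac1{1+W_S}\qquad\text{if $c_i=0$ for $i\in S$ and all other $c_i$, including $c_0$, equal $-1$.}
\end{equation}
As $S$ varies, $1+W_S$ takes every value in $\{1,\dots,2^b\}$.
\end{example}

\section{Exact division in ReLU networks}\label{sec:division}

A network cannot multiply two wires, but it can multiply a wire by an integer whose bits are available. We recall this fact and then use it to divide.

\subsection{Computing with scaled bits}

Let $g\geq0$ be a wire. A bit $\chi$ is \emph{given at scale $g$} by a wire $B=g\chi$. An integer is given at scale $g$ if its sign and its binary digits are. The next lemma is \cite[Lemma~3.2]{KKT}, with an additional constant $K$.

\begin{lemma}\label{lem:bits}
Let $K\geq1$. Networks without biases and with weights in $\{\pm1,2,K\}$ perform the following operations.
\begin{enumerate}[(a)]
\item They evaluate a Boolean circuit at scale $g$, with constant overhead.
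\item They move a bit from scale $g$ to any scale $g'$ with $0\leq g'\leq Kg$, in constant size.
\item They multiply a wire $t$ with $|t|\leq Kg$ by an $m$-bit integer given at scale $g$, in size $O(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\min$, $\max$ and $B\mapsto g-B$. For (b), use $\min\{KB,g'\}$. For (c), note that $\chi t=\min\{KB,\sigma(t)\}-\min\{KB,\sigma(-t)\}$. Apply this to the digits of the positive and negative parts of the integer, and combine the results by Horner's rule.
\end{proof}

\subsection{Division by the divisors of a fixed integer}

If $q$ divides $D$, then $t/q=D^{-1}\cdot(D/q)\,t$, and $D^{-1}$ is a single weight. The quotient $D/q$ may have exponentially many digits, so Lemma~\ref{lem:bits} does not apply to it directly. We instead follow a program for $D$. At each step we keep the remainder modulo $q$ in bits, and the quotient, already multiplied by $t$, on one wire.

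\begin{theorem}[Division]\label{thm:division}
Let $D$ and $m$ be positive integers. There is a network without biases, of arithmetic size $O((\tau(D)+1)m^2)$, with the following property. On input $g\geq0$, a positive $m$-bit divisor $q$ of $D$ given at scale $g$, and a real number $t$ with $|t|\leq g$, it outputs $t/q$.
\end{theorem}

\begin{proof}
Let $v_0=1,\dots,v_\ell=D$ be a shortest program, and write
\[
v_i=qe_i+r_i,\qquad 0\leq r_i<q.
\]
Put $c_0=e_0=\lfloor1/q\rfloor$. If $v_i=v_j\circ v_k$ with $\circ\in\{+,-,\times\}$, define the carry $c_i$ by $r_j\circ r_k=qc_i+r_i$. Then $|c_i|\leq q$. A Boolean circuit of size $O((\ell+1)m^2)$ computes all $r_i$ and $c_i$ from $q$, and we run it at scale $g$.

We now compute the wires $z_i=e_it$, starting with $z_0=c_0t$. For a sum or difference, $e_i=e_j\pm e_k+c_i$. For a product,
\[
v_jv_k=qe_jv_k+r_j(qe_k+r_k)=q(v_ke_j+r_je_k+c_i)+r_i .
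\]
In the two cases we obtain, respectively,
\begin{equation}\label{eq:recursion}
z_i=z_j\pm z_k+c_it,\qquad\qquad z_i=v_kz_j+r_jz_k+c_it .
\end{equation}
The number $v_k$ does not depend on the input, so multiplication by $v_k$ takes one edge. The numbers $r_j$ and $c_i$ have at most $m$ bits and are given at scale $g$. With $K=2^{2^\ell}$ we have $|e_i|\leq|v_i|\leq K$, and hence $|z_i|\leq Kg$. By Lemma~\ref{lem:bits}(c), each step of \eqref{eq:recursion} has size $O(m)$.

Since $q$ divides $D$, we have $e_\ell=D/q$, and the output $z_\ell/D$ equals $t/q$. The weights are $\pm1$, $2$, $K$, $1/D$ and the $v_i$. A program with division of length $O(\ell+1)$ contains them all.
\end{proof}

\subsection{From division to efficient functions}

Division is the only ingredient that the known simulations of Boolean algorithms lack in the rational case.

\begin{theorem}\label{thm:simulation}
Let $(f_n)$ be efficient. Let $D_n$ be a positive integer divisible by every prime that divides the reduced denominator of a coefficient of $f_n$. Then
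\[
\sar(f_n)\leq n^{O(1)}\,(\tau(D_n)+1).
\]
\end{theorem}

The network writes $f_n(\vec x)$ as a sum of polynomially many terms, each a wire times a fraction computed by a Boolean circuit. Only integer matrices are applied to $\vec x$, so no new primes enter the denominators, and Theorem~\ref{thm:division} evaluates each term. Since this control of the primes is essential for us, Appendix~\ref{app:simulation} contains a complete proof.

\subsection{Interpretation}

The recursion \eqref{eq:recursion} is linear in the wires $z_i$. Its large coefficients are fixed and its variable coefficients are small, and these are the two kinds of multiplication that a ReLU network can perform. The weights may have exponentially many digits. The construction is thus a statement about what a count of neurons measures, and is not meant for floating-point use.

\section{The power of long weights}\label{sec:precision}

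To separate neurons from bits, we need an integer that has a short program and very many short prime factors. Fermat's little theorem supplies one.

\begin{theorem}\label{thm:gap}
For infinitely many $n$ there is a polygon $P_n\subset\R^2$, with vertices given by fractions of $O(n)$ bits, such that the family $(h_{P_n})$ is efficient and
\[
\sre(h_{P_n})\leq\sar(h_{P_n})\leq n^{O(1)},\qquad\qquad \sbit(h_{P_n})\geq2^{\Omega(n/\log n)}.
\]
\end{theorem}

\begin{proof}
Adleman, Pomerance and Rumely \cite[Proposition~10]{APR} proved that there are $c>0$ and infinitely many integers $L$ such that at least $\exp(c\ln L/\ln\ln L)$ primes $p$ satisfy $p-1\mid L$. Fix such an $L$, let $n$ be its bit length, and put $D=2^L-1$. Repeated squaring gives $\tau(D)=O(n)$. Define
\[
\phi_k=\frac1{\gcd(k,D)},\qquad P_n=\operatorname{conv}\{(k,\,k^2+\phi_k):1\leq k\leq L+1\}.
\]
Each $\phi_k$ is computed from $k$ and $L$ in polynomial time by modular exponentiation. Since $0<\phi_k\leq1$, the sequence $k^2+\phi_k$ is convex. A linear objective is therefore convex or concave in $k$, and its maximum is found at an endpoint or by binary search. So the family is efficient. All denominators divide $D$, and Theorem~\ref{thm:simulation} gives the upper bound.

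Let $p$ be an odd prime with $p-1\mid L$. Then $p\leq L+1$ and $p\mid D$, so
\[
h_{P_n}(2p,-1)=\max_k\bigl(p^2-(k-p)^2-\phi_k\bigr)=p^2-\frac1p .
\]
By Remark~\ref{rem:ring}, in any network with rational weights, $p$ divides the denominator of some weight. The product of these denominators thus has $2^{\Omega(n/\log n)}$ distinct prime factors, and at least as many bits.
\end{proof}

In particular, restricting the weights to fractions of polynomial length raises the number of neurons needed for $h_{P_n}$ from $n^{O(1)}$ to $2^{\Omega(n/\log n)}$, at every depth.

\section{Network size in the rational case}\label{sec:rational}

We now allow arbitrary denominators of at most $b$ bits. By Theorem~\ref{thm:simulation}, they cost at most a factor $u(b)$. We first bound $u(b)$, and then show that this factor is necessary for arithmetic size.

\subsection{Upper bounds}

\begin{theorem}\label{thm:factorial}
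We have $u(b)\leq2^{O(b^{3/4}\log^{1/4}b)}$.
\end{theorem}

As in \cite{Lenstra,Cheng}, we multiply a point on an elliptic curve by a highly composite number. The denominator of the result is divisible by every prime at which the curve has smooth order. It is not known that the possible orders over $\F_p$ include enough smooth numbers for every $p$, and one bad interval would affect about $\sqrt p$ values of $p$. We work over $\F_{p^2}$, where different primes have essentially disjoint intervals of orders. We show that very few of these intervals are bad, and multiply in the exceptional primes one at a time. The proof is in Appendix~\ref{app:factorial}.

Theorems~\ref{thm:simulation} and~\ref{thm:factorial} together give the following bound.

\begin{corollary}\label{cor:subexp}
Let $(f_n)$ be efficient, and suppose that the denominators of $f_n$ have no prime factor above $2^b$, where $b=b(n)\geq2$. Then
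\[
\sre(f_n)\leq\sar(f_n)\leq n^{O(1)}\,2^{O(b^{3/4}\log^{1/4}b)}.
\]
In particular, polynomial size suffices when $b=O\bigl((\log n)^{4/3}/(\log\log n)^{1/3}\bigr)$.
\end{corollary}

\subsection{Lower bounds}

The arithmetic size of the projective cube can be determined up to a polynomial factor.

\begin{theorem}\label{thm:cube}
We have $\sbit(h_b)=\Omega(2^b)$ and
\[
\Omega(u(b))\leq\sar(h_b)\leq b^{O(1)}u(b).
\]
The lower bound $\Omega(u(b))$ remains valid if the program for the weights may also start from any fixed finite set $\Sigma$ of real numbers, with an implied constant depending on $\Sigma$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:simulation}. If the weights are rational, then by \eqref{eq:values} and Remark~\ref{rem:ring} every prime $p\leq2^b$ divides one of their denominators. The bound on $\sbit$ follows from Chebyshev's estimate $\sum_{p\leq2^b}\log p=\Omega(2^b)$.

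Now let the weights be produced from $1$ and $\Sigma$ by a program with division of length $\ell\geq1$; the set $\Sigma$ may be empty. Choose a transcendence basis $\vec t$ of $\Q(\Sigma)$, and a basis $\omega_1=1,\omega_2,\dots,\omega_e$ of $\Q(\Sigma)$ over $\Q(\vec t)$. One field operation in $\Q(\Sigma)$ takes $O(1)$ field operations on coordinates. Hence $O(\ell)$ operations, starting from $1$ and $\vec t$, produce the coordinates of all weights and of all products $\omega_i\omega_j$.

Carry each intermediate value as a numerator and a denominator in $\Z[\vec t]$, without cancelling. The product $\Lambda\in\Z[\vec t]$ of all denominators is nonzero and is computed by $O(\ell)$ ring operations. The span of the $\omega_i$ over $\Z[\vec t,1/\Lambda]$ is a ring that contains all weights. By \eqref{eq:values}, it contains $1/p$ for each prime $p\leq2^b$. Comparing first coordinates gives $1/p\in\Z[\vec t,1/\Lambda]$. So $p$ divides a power of $\Lambda$, and hence $\Lambda$ itself, in the polynomial ring $\Z[\vec t]$.

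As $\deg\Lambda\leq2^{O(\ell)}$, there is an integer point with $O(\ell)$-bit coordinates at which $\Lambda$ takes a nonzero value $D$. This value is divisible by all primes $p\leq2^b$, and $\tau(D)=O(\ell)$. By \eqref{eq:primes}, $u(b)=O(\ell+b)$. Finally, the network has size at least $b$, because $h_b$ depends on all its inputs.
\end{proof}

\begin{corollary}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item Every efficient family has networks of polynomial arithmetic size.
\item The functions $h_b$ have networks of polynomial arithmetic size.
\item The factorial is ultimately easy.
\end{enumerate}
Moreover, if $\sre(f_n)$ is not polynomially bounded for some efficient family, then the Shub--Smale hypothesis holds, $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$, and the permanent has no constant-free arithmetic circuits of polynomial size.
\end{corollary}

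\begin{proof}
Example~\ref{ex:cube} gives (a)$\Rightarrow$(b), Theorem~\ref{thm:cube} gives (b)$\Rightarrow$(c), and Theorem~\ref{thm:simulation} gives (c)$\Rightarrow$(a). A superpolynomial lower bound on $\sre$ refutes (a), and hence (c). The failure of (c) implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$ by \cite{SS}. B\"urgisser \cite{Bur} proved that polynomial-size constant-free circuits for the permanent would give $\tau(k!)=(\log k)^{O(1)}$, which implies (c).
\end{proof}

A standard cryptographic assumption decides between the two alternatives. We say that \emph{factoring is hard} if no polynomial-size circuit family factors, for infinitely many $j$, the product of two independent uniform primes below $2^j$ with probability at least $1/4$.

\begin{corollary}\label{cor:factoring}
If factoring is hard, then $\sar(h_b)$ is not polynomially bounded, even with a fixed finite set of real constants.
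\end{corollary}

\begin{proof}
Otherwise $u(b)=b^{O(1)}$ by Theorem~\ref{thm:cube}. Let $b$ be large, let $D$ attain $u(b)$, and let $\alpha_j$ be the fraction of the primes below $2^j$ that divide $D$. Then $\alpha_b=1$ and $\alpha_j\to0$. By the prime number theorem, $\alpha_{j+1}\geq\alpha_j/3$ for $j\geq b$. So $1/6\leq\alpha_j\leq1/2$ for some $j>b$. With probability $2\alpha_j(1-\alpha_j)>1/4$, exactly one of two random primes $p,p'<2^j$ divides $D$. In that case $\gcd(D,pp')$ is a proper factor. It is computed by running the program for $D$ modulo $pp'$, with a circuit of size $j^{O(1)}$.
\end{proof}

For unrestricted real weights, we have an unconditional bound at small depth.

\begin{proposition}\label{prop:depth}
A network of size $s$ and depth $k$ that computes $h_b$ with arbitrary real weights satisfies $(s+1)^k=\Omega(2^b/b^2)$.
\end{proposition}

\begin{proof}
There are $N\leq(s+1)^k$ paths from a source to the output. At an input as in \eqref{eq:values}, the output is a combination, with coefficients in $\{0,\pm1\}$, of the products of the weights along these paths. Hence so is $1/p$, for each of the $M=\Theta(2^b/b)$ primes $p\leq2^b$. The $2^M$ subset sums of these reciprocals are distinct, since they have distinct reduced denominators. Each is an integer combination of the path products with coefficients in $[-M,M]$. Thus $2^M\leq(2M+1)^N$.
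\end{proof}

\subsection{Interpretation}

The function $h_b$ is the value of a linear program with $2b$ inequalities. Writing down a ReLU network for it takes $\Omega(2^b)$ bits, and at constant depth it needs $2^{\Omega(b)}$ neurons even with real weights. One might therefore expect a lower bound of $2^{\Omega(b)}$ at every depth. Corollary~\ref{cor:subexp} shows that this is false: depth and long weights together bring the size down to $2^{o(b)}$. Corollary~\ref{cor:equiv} explains why the remaining gap is hard to close. Polynomial networks with efficiently generated weights would factor integers, while a superpolynomial lower bound would resolve two central problems of algebraic complexity.

\section{Conclusion}\label{sec:conclusion}

For efficient piecewise linear functions, the only obstacle to a small ReLU network is the set of primes in the denominators. This obstacle disappears whenever some multiple of their product has a short straight-line program. As a result, long weights can be exponentially more powerful than short ones, arbitrary denominators have subexponential cost, and the rational case for efficiently generated weights coincides with the Shub--Smale problem.

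\paragraph{Future work}
The main remaining question is whether $\sar(h_b)$ is bounded by a polynomial in $\sre(h_b)$. This would extend the equivalence in Corollary~\ref{cor:equiv} to arbitrary real weights. It would also be interesting to lower the exponent $3/4$ in Theorem~\ref{thm:factorial} to the value $1/2$ that Cheng obtains conditionally.

\appendix

\section{Proof of Theorem~\ref{thm:simulation}}\label{app:simulation}

The lexicographic decomposition below goes back to Frank and Tardos \cite{FT}. Its use in networks is from \cite{Barez,BHKLS,KKT}. We take the integer projections from \cite{KKT}, and the majority over shifted roundings from \cite{Barez,BHKLS}.

We drop the index $n$ and call a number \emph{short} if it has $n^{O(1)}$ bits. Unmarked norms are maximum norms and the operator norms they induce.

\paragraph{Step 1: linearity}
Choose a short integer $H\geq2$ such that the difference of any two gradients of $f$ is a multiple of a vector in $\mathcal H=\{h\in\Z^d:\|h\|_1\leq H\}$. On an open chamber of the arrangement of hyperplanes $h^\perp$, $0\neq h\in\mathcal H$, the linear pieces take pairwise distinct values. By continuity, $f$ is linear on each closed chamber.

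Fix an input $x$ and a closed chamber containing it, and let $\gamma$ be the gradient of $f$ there. Say that $y$ \emph{conforms} to $x$ if $\langle h,y\rangle>0$ implies $\langle h,x\rangle>0$ for all $h\in\mathcal H$. Since $\mathcal H=-\mathcal H$, such a $y$ lies in the same closed chamber, and so $f(y)=\langle\gamma,y\rangle$.

\paragraph{Step 2: admissible lists}
Put $\varepsilon=1/(4dH)$ and $A=2^{d^2}\varepsilon^{-d}$. A list $a_1,\dots,a_k$ of linearly independent integer vectors of norm at most $A$ is \emph{admissible} if, for each $h\in\mathcal H$, the first nonzero number among $\langle h,a_1\rangle,\dots,\langle h,a_k\rangle$, if there is one, has the sign of $\langle h,x\rangle$.

Let $U_k$ be the span of the list. The Smith normal form of the matrix $(a_1\cdots a_k)$ and its unimodular multipliers are computable in polynomial time \cite{KB}. If $S$ is the left multiplier, then $\Pi_k=S^{-1}\operatorname{diag}(I_k,0)S$ is an integer projection matrix with image $U_k$. Put $\Pi_0=0$, and fix a short integer $\Gamma$ with $\|I-\Pi_k\|\leq\Gamma$ for all possible lists. Define
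\[
x_k=(I-\Pi_k)x,\qquad g_k=\|x_k\|.
\]
As $x-x_{k-1}\in U_k$, we have $x_k=(I-\Pi_k)x_{k-1}$ and $g_k\leq\Gamma g_{k-1}$. If $x_j=0$, which holds at the latest for $j=d$, then
\begin{equation}\label{eq:telescope}
f(x)=\sum_{k=1}^{j}\langle\gamma,x_{k-1}-x_k\rangle=\sum_{k=1}^{j}(\gamma^{\mathsf T}\Pi_k)\,x_{k-1}.
\end{equation}

The row vector $\gamma^{\mathsf T}\Pi_k$ can be computed from $a_1,\dots,a_k$ by a polynomial-size Boolean circuit. Indeed, the vectors $y_i=\sum_{l\leq i}(2HA)^{i-l}a_l$, $i\leq k$, form a basis of $U_k$. The numbers $\langle h,a_l\rangle$ are integers of absolute value at most $HA$, so the first nonzero one determines the sign of $\langle h,y_i\rangle$. Hence $y_i$ conforms to $x$, and the values $f(y_i)=\langle\gamma,y_i\rangle$ determine $\langle\gamma,\cdot\rangle$ on $U_k$.

The entries of $\gamma^{\mathsf T}\Pi_k$ are integer combinations of those of $\gamma$. Their reduced denominators therefore have at most $m$ bits, for some power of two $m=n^{O(1)}$, and contain only primes dividing $D$. So they divide $D^m$, and $\tau(D^m)\leq\tau(D)+\log_2m$.

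\paragraph{Step 3: extending a list}
Suppose $x_k\neq0$, and let $\xi$ be a short rational vector with
\[
\|\xi-x_k/g_k\|\leq\eta,\qquad\text{where }\eta=\varepsilon/(2d\Gamma A).
\]
We compute an admissible extension from $\xi$ and the list in polynomial time. Let $Q$ be the orthogonal projection onto $U_k^\perp$, and let $w=Qx_k/g_k$. Since $(I-\Pi_k)w=x_k/g_k$, we have $\|w\|\geq1/\Gamma$. Also $\|Q\xi-w\|\leq d\eta<1/\Gamma$. The normalized vectors $\hat w=w/\|w\|$ and $\hat\xi=Q\xi/\|Q\xi\|$ thus satisfy $\|\hat\xi-\hat w\|\leq2d\eta\Gamma=\varepsilon/A$.

Simultaneous Diophantine approximation \cite[Proposition~1.39]{LLL} finds in polynomial time an integer $1\leq\nu\leq A$ and a vector $a\in\Z^d$ with $\|a-\nu\hat\xi\|\leq\varepsilon$. Then $\|a\|\leq A$ and $\|a-\nu\hat w\|\leq2\varepsilon$. The vector $\nu\hat w$ has Euclidean distance at least $1$ from $U_k$, and $2\varepsilon\sqrt d<1$, so $a\notin U_k$.

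Let $h\in\mathcal H$ be orthogonal to $U_k$. Then $\nu\langle h,\hat w\rangle$ is a positive multiple of $\langle h,x\rangle$, and it differs from the integer $\langle h,a\rangle$ by at most $1/2$. So $\langle h,a\rangle$ is zero or has the sign of $\langle h,x\rangle$. We may take $a_{k+1}=a$.

\paragraph{Step 4: one randomized run}
A run has $d$ rounds and uses no biases. Round $k+1$ receives $x_k$ and computes $g=g_k$. It moves the bits of $a_1,\dots,a_k$ to scale $g$ by Lemma~\ref{lem:bits}(b), with $K=\Gamma$. If $g=0$, then these bits and $x_k$ all vanish, so this round and all later ones output zero. Assume $g>0$.

Let $J$ be the least power of two with $J\geq1/\eta$, and let $R=4d^2$. Each round has its own shift $s$, chosen independently and uniformly from $\{0,1/R,\dots,(R-1)/R\}$. For each coordinate $i$, put
\[
\theta_i=J\bigl(1+(x_k)_i/g\bigr)+s\in[0,4J).
\]
The number $g\theta_i$ is a linear combination of wires. Starting with $t=g\theta_i$, for $j=\log_2(2J),\dots,0$ we compute
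\[
B_j=\min\{g,\ \sigma(R(t-2^jg))\}
\]
and replace $t$ by $t-2^jB_j$. If the fractional part of $\theta_i$ is at least $1/R$, then at each step either $t<2^jg$ or $t\geq(2^j+1/R)g$. In that case the $B_j$ are the digits of $\lfloor\theta_i\rfloor$ at scale $g$. Otherwise we say that the run \emph{fails}. Given the earlier shifts, exactly one value of $s$ causes a failure in coordinate $i$. So the run fails with probability at most $d^2/R=1/4$.

If there is no failure, then $\xi_i=\lfloor\theta_i\rfloor/J-1$ is within $\eta$ of $(x_k)_i/g$. A Boolean circuit at scale $g$ computes $a_{k+1}$, $\Pi_{k+1}$ and $\gamma^{\mathsf T}\Pi_{k+1}$ by Steps~2 and~3. Lemma~\ref{lem:bits}(c) then gives $x_{k+1}$. To obtain the term $(\gamma^{\mathsf T}\Pi_{k+1})x_k$, we divide each coordinate of $x_k$ by the corresponding denominator, using Theorem~\ref{thm:division} for $D^m$, and multiply by the numerator. The run outputs the sum of these terms. By \eqref{eq:telescope}, this is $f(x)$ unless the run fails.

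\paragraph{Step 5: removing the randomness}
For fixed shifts, failure depends only on the signs at $x$ of the integer linear forms with coefficients bounded by a suitable short number. This follows by induction on the rounds. Given the list $a_1,\dots,a_k$, such signs determine whether $x_k=0$, and which signed coordinate of $x_k$ equals $g$. For each integer $0\leq l\leq4RJ$, the quantity $g(R\theta_i-l)$ is then again such a form. Its signs determine $\lfloor R\theta_i\rfloor$, and hence both failure and $a_{k+1}$.

A set of $N$ linear forms on $\R^d$ has at most $(2N+1)^d$ sign vectors. The inputs thus fall into $2^{n^{O(1)}}$ classes. By Hoeffding's inequality, at least half of $T$ independent runs fail on a given class with probability at most $e^{-T/8}$. For some odd $T=n^{O(1)}$, there is therefore a choice of shifts for which a majority of the runs succeeds at every $x\in\R^d$. The median of their outputs equals $f(x)$, and a sorting network computes it. Apart from polynomially many copies of the division network, the construction has polynomial size and short weights. \qed

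\section{Proof of Theorem~\ref{thm:factorial}}\label{app:factorial}

We treat the primes in $(X,2X]$, where $X$ is a sufficiently large power of two. Let $\lambda=\ln X$, and let $y$ be the least power of two with
\[
\ln y\geq C\lambda^{3/4}(\ln\lambda)^{1/4},
\]
where the absolute constant $C\geq1$ is chosen below. Put $\kappa=\lambda/\ln y$ and $\delta=\lambda^{-3\kappa}$. Then
\begin{equation}\label{eq:delta}
\ln(1/\delta)\leq(3/C)\,\lambda^{1/4}(\ln\lambda)^{3/4}.
\end{equation}
We have $y=X^{o(1)}$, and each of $\lambda$, $2^\kappa$ and $1/\delta$ is $y^{o(1)}$. Call a positive integer \emph{smooth} if it has no prime factor above $2y^2$.

\subsection{Smooth numbers near squares}

The next lemma uses a free factor to gain cancellation, as in Balog \cite{Balog}, and averages over a sparse set of intervals, as in Heath-Brown \cite{HB}. We need two classical estimates:
\begin{align}
\Bigl|\sum_{M<r\leq2M}r^{it}\Bigr|&=O\bigl(|t|^{1/2}+M|t|^{-1/2}\bigr)&&(t\neq0),\label{eq:vdc}\\
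\Bigl|\sum_{M<r\leq2M}r^{it}\Bigr|&=O\bigl(M\exp(-c_0\ln^3M/\ln^2|t|)\bigr)&&(2\leq M\leq|t|).\label{eq:vin}
\end{align}
The first is van der Corput's second derivative bound \cite[Theorem~2.2]{GK}. The second, with an absolute constant $c_0>0$, is Vinogradov's bound; see \cite[Theorem~2]{Ford}.

\begin{lemma}\label{lem:smooth}
For all but fewer than $y$ integers $p\in(X,2X]$, there are at least $X/y^2$ smooth integers $N$ with $|N-p^2|\leq p$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be any set of $y$ integers in $(X,2X]$. We show that some $p\in\mathcal B$ has the stated property.

\emph{Two sets of smooth numbers.}
For $Z\in\{X,X/y\}$, let $k=\lfloor\ln Z/\ln y\rfloor\leq\kappa$ and $z=Z^{1/k}\in[y,y^2]$. Since $k\leq\ln z$, the prime number theorem with error $O(z/\ln^3z)$ gives at least $z/\lambda^2$ primes in $(z,2^{1/k}z]$. Let $\mathcal M_Z$ be the set of products of $k$ such primes. Then $\mathcal M_Z\subset(Z,2Z]$, all prime factors of its elements lie in $(y,2y^2]$, and
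\[
|\mathcal M_Z|\geq(z/\lambda^2)^k/k!\geq\delta Z .
\]

\emph{The main term.}
Choose $m_1\in\mathcal M_X$, $m_2\in\mathcal M_{X/y}$, $p\in\mathcal B$ and a real number $\tilde r\in(y/8,8y]$ independently and uniformly. Put $r=\lceil\tilde r\rceil$ and
\[
V=\ln\frac{m_1m_2r}{p^2},\qquad\tilde V=\ln\frac{m_1m_2\tilde r}{p^2}.
\]
Let $T=4X$. For a real random variable $Y$, define $\mathcal D(Y)=T\,\E\max\{0,1-T|Y|\}$. Fourier inversion gives
\[
\mathcal D(Y)=\int_\R\Phi(t)\,\E e^{itY}\,dt,\qquad\Phi(t)=\frac1{2\pi}\Bigl(\frac{\sin(t/2T)}{t/2T}\Bigr)^2 .
\]
We always have $y/4<p^2/(m_1m_2)<4y$, and the density of $\ln\tilde r$ is at least $1/63$ on its support. Hence $\mathcal D(\tilde V)\geq1/63$.

\emph{The error term.}
Let $\rho=\sup_{|t|\leq X^3}|\E r^{it}-\E\tilde r^{it}|$. The integral of $\Phi$ over $|t|>X^3$ is $O(1/X)$. By independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:error}
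|\mathcal D(V)-\mathcal D(\tilde V)|\leq\rho\sqrt{I_1I_2}+O(1/X),
\end{equation}
where $I_1=\int\Phi(t)|\E m_1^{it}|^2dt$ and $I_2=\int\Phi(t)|\E(m_2/p^2)^{it}|^2dt$. With independent copies $m_1',m_2',p'$, these integrals equal
\[
I_1=\mathcal D\Bigl(\ln\frac{m_1}{m_1'}\Bigr),\qquad I_2=\mathcal D\Bigl(\ln\frac{m_2}{m_2'}-2\ln\frac p{p'}\Bigr).
\]

The logarithms of distinct integers in $(X,2X]$ differ by more than $1/T$. So only $m_1=m_1'$ contributes to $I_1$, and $I_1\leq4/\delta$. Likewise, the case $m_2=m_2'$ contributes to $I_2$ only if $p=p'$, and it contributes at most $T/(y|\mathcal M_{X/y}|)\leq4/\delta$.

For the rest of $I_2$, fix $p,p'$ and write $Z=X/y$. A contributing ratio $m_2/m_2'$ lies in $(1/2,2)$, and hence in a fixed interval of length $4/T=1/X$. As the ratio is not $1$, its reduced denominator exceeds $1$. This denominator divides $m_2'$, so it lies in $(y,2Z]$. The interval contains at most $1+4Q^2/X$ reduced fractions with denominator in $(Q,2Q]$, and each of them comes from at most $2Z/Q$ pairs $(m_2,m_2')$. Summing over the powers of two $Q\in[y,Z]$ gives at most
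\[
4Z/y+16Z^2/X=20Z^2/X
\]
pairs. They contribute at most $T\cdot(20Z^2/X)/(\delta Z)^2=80/\delta^2$. Altogether, $\sqrt{I_1I_2}=O(\delta^{-3/2})$.

It remains to bound $\rho$. For $|t|\leq y^{1/2}$, we have $|r^{it}-\tilde r^{it}|\leq8|t|/y\leq8y^{-1/2}$. For larger $|t|$, direct integration gives $\E\tilde r^{it}=O(y^{-1/2})$, and we split the range of $r$ into six dyadic blocks. If $|t|\leq y^{3/2}$, then \eqref{eq:vdc} gives $\E r^{it}=O(y^{-1/4})$. If $y^{3/2}<|t|\leq X^3$, we use \eqref{eq:vin}. Hence, for an absolute constant $c_1>0$,
\[
\rho=O\bigl(\exp(-c_1C^3\lambda^{1/4}(\ln\lambda)^{3/4})\bigr).
\]
Choose $C$ with $c_1C^4>5$. By \eqref{eq:delta}, the right-hand side of \eqref{eq:error} then tends to zero.

\emph{Counting.}
For large $X$ we obtain $\Pr[|V|<1/T]\geq\mathcal D(V)/T\geq1/(256X)$. So for some $p\in\mathcal B$ there are $\Omega(\delta^2X)$ triples $(m_1,m_2,r)$ with $|V|<1/T$. Each product $N=m_1m_2r$ is smooth and satisfies $|N-p^2|\leq p^2/(2X)\leq p$. A given $N$ arises from at most $8y\cdot4^\kappa$ triples, because there are at most $8y$ choices of $r$ and $m_1m_2$ is a product of at most $2\kappa$ primes. This leaves at least $X/y^{1+o(1)}\geq X/y^2$ distinct integers $N$.
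\end{proof}

\subsection{Elliptic curves of smooth order}

Call a prime $p\in(X,2X]$ \emph{good} if it has the property in Lemma~\ref{lem:smooth}, and write $q=p^2$. We use two facts about the Kronecker class number $H(\Delta)$.
\begin{enumerate}[(1)]
\item If $t^2<4q$ and $p\nmid t$, then there are $H(t^2-4q)$ isomorphism classes of elliptic curves over $\F_q$ with $q+1-t$ points \cite[Theorem~4.6]{Schoof}.
\item There is an absolute $c_2>0$ such that, for every integer $z\geq2$, we have $H(\Delta)\geq c_2\sqrt{|\Delta|}/\ln z$ for all discriminants $-z\leq\Delta<0$, except possibly those for which $\Q(\sqrt\Delta)$ is one particular field depending on $z$ \cite[Proposition~1.8]{Lenstra}.
\end{enumerate}
A triple $(\alpha,\xi,\eta)$ determines the point $P=(\xi,\eta)$ on the curve
\[
\mathsf y^2=\mathsf x^3+\alpha\mathsf x+\beta,\qquad\text{where }\beta=\eta^2-\xi^3-\alpha\xi .
\]

\begin{lemma}\label{lem:curves}
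If $p$ is good, then at least $q^3/y^3$ triples in $\F_q^3$ determine a nonsingular curve whose number of $\F_q$-points is smooth.
\end{lemma}

\begin{proof}
Write the smooth numbers of Lemma~\ref{lem:smooth} as $q+1-t$. Then $|t|\leq p+1$, and so $2q\leq4q-t^2\leq4q$. At most three of these $t$ are divisible by $p$. Apply (2) with $z=4q$. If $t^2-4q$ is exceptional, then $t$ is the trace of an algebraic integer of norm $p^2$ in one fixed imaginary quadratic field. That field has at most three ideals of norm $p^2$ and at most six units, so this excludes at most $18$ further values.

Each of the remaining $\Omega(X/y^2)$ values of $t$ belongs to $\Omega(p/\lambda)$ isomorphism classes. Each class has at least $(q-1)/6$ models $(\alpha,\beta)$, and each model has at least $q/2$ affine points. This gives $\Omega(q^3/(y^2\lambda))$ triples, which exceeds $q^3/y^3$ for large $X$.
\end{proof}

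\subsection{Construction of the program}

\begin{proof}[Proof of Theorem~\ref{thm:factorial}]
Let $E=((2y^2)!)^{3\log_2X}$. Every smooth number up to $X^3$ divides $E$, and $\log E=O(y^3)$. Compute the multiple $EP$ by doubling and adding $P$, using the affine tangent and chord formulas. This takes $O(y^3)$ field operations on $(\alpha,\xi,\eta)$. Carry numerators and denominators separately in $\Z[\alpha,\xi,\eta]$, and let $\Psi$ be the product of all denominators. Then $\Psi$ is computed by $O(y^3)$ ring operations. Over any field, it is nonzero at a triple exactly when no division by zero occurs there.

The point $(3,5)$ on $\mathsf y^2=\mathsf x^3-2$ has infinite order by the Nagell--Lutz theorem, since its double has abscissa $129/100$. Hence $\Psi(0,3,5)\neq0$. On the other hand, $\Psi$ vanishes at every triple counted in Lemma~\ref{lem:curves}. Otherwise the formulas would show that $EP$ is an affine point, although the order of the group divides $E$.

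To pass to integers, introduce a variable $\mu$, and substitute $\alpha=\alpha_0+\alpha_1\sqrt\mu$, and likewise for $\xi$ and $\eta$. Then $\Psi=\Psi_0+\Psi_1\sqrt\mu$, where $\Psi_0$ and $\Psi_1$ are integer polynomials in seven variables. Setting $\alpha_1=\xi_1=\eta_1=0$ shows that $\Psi_0\neq0$. Computing with pairs, we evaluate $\Psi_0$ in at most $\ell$ ring operations, for some $\ell=\Theta(y^3)$. In particular, $\deg\Psi_0\leq2^\ell$.

Let $p$ be good, and choose the seven variables uniformly in $\F_p$. With probability at least $1/3$, the element $\mu$ is a nonsquare. In that case $1,\sqrt\mu$ is a basis of $\F_q$, and $(\alpha,\xi,\eta)$ is uniform in $\F_q^3$. So $\Psi_0$ vanishes with probability at least $1/(3y^3)$.

Now choose $y^4$ points independently and uniformly from $\{1,\dots,4^\ell\}^7$. Each residue class modulo $p$ has probability at least $p^{-7}/2$. The probability that some good prime divides none of the $y^4$ values of $\Psi_0$ is therefore at most $Xe^{-y/6}$. By the Schwartz--Zippel lemma, the probability that one of these values is zero is at most $y^42^{-\ell}$. Both bounds tend to zero. For some choice of points, the product of the values is thus nonzero and divisible by every good prime.

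This product takes $O(y^4\ell)=O(y^7)$ operations, including the construction of the points. Multiplying by the fewer than $y$ remaining primes in $(X,2X]$ takes $O(y\lambda)$ more. Finally, multiply these integers over all sufficiently large powers of two $X<2^b$, and include the boundedly many smaller primes. The result is nonzero, is divisible by every prime up to $2^b$, and has a program of length $2^{O(b^{3/4}\log^{1/4}b)}$. The theorem follows from \eqref{eq:primes}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{APR} L.~M. Adleman, C.~Pomerance, and R.~S. Rumely. On distinguishing prime numbers from composite numbers. \emph{Ann. of Math.} 117 (1983), 173--206.

\bibitem{AGHT} Y.~Alekseev, D.~Grigoriev, E.~A. Hirsch, and I.~Tzameret. Semi-algebraic proofs, IPS lower bounds, and the $\tau$-conjecture: can a natural number be negative? \emph{STOC}, 2020.

\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.

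\bibitem{Balog} A.~Balog. On the distribution of integers having no large prime factor. \emph{Ast\'erisque} 147--148 (1987), 27--31.

\bibitem{Barez} Barez. Exact polynomial-size ReLU networks for maximum-weight matching. Preprint, 2026; cited after \cite{KKT}.

\bibitem{BHKLS} A.~E. Black, C.~Hertrich, S.~Kober, G.~Loho, and M.~Stargalla. Two linear programs suffice for polynomial-time optimization. Preprint, 2026; cited after \cite{KKT}.

\bibitem{Bur} P.~B\"urgisser. On defining integers and proving arithmetic circuit lower bounds. \emph{Comput. Complexity} 18 (2009), 81--103.

\bibitem{Cheng} Q.~Cheng. On the ultimate complexity of factorials. \emph{Theoret. Comput. Sci.} 326 (2004), 419--429.

\bibitem{Ford} K.~Ford. Vinogradov's integral and bounds for the Riemann zeta function. \emph{Proc. London Math. Soc.} 85 (2002), 565--633.

\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7 (1987), 49--65.

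\bibitem{GK} S.~W. Graham and G.~Kolesnik. \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press, 1991.

\bibitem{HB} D.~R. Heath-Brown. The differences between consecutive smooth numbers. \emph{Acta Arith.} 184 (2018), 267--285.

\bibitem{HL} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

\bibitem{HS} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. \emph{Math. Program.}, 2024. arXiv:2102.06635.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8 (1979), 499--507.

\bibitem{KKT} P.~Kolman, M.~Kore\v cek, and H.~R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167.

\bibitem{KM} N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.

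\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261 (1982), 515--534.

\bibitem{Lenstra} H.~W. Lenstra, Jr. Factoring integers with elliptic curves. \emph{Ann. of Math.} 126 (1987), 649--673.

\bibitem{LPP} H.~W. Lenstra, Jr., J.~Pila, and C.~Pomerance. A hyperelliptic smoothness test. I, \emph{Philos. Trans. Roy. Soc. London A} 345 (1993), 397--408; II, \emph{Proc. London Math. Soc.} 84 (2002), 105--146.

\bibitem{Lipton} R.~J. Lipton. Straight-line complexity and integer factorization. \emph{ANTS-I}, 1994.

\bibitem{MTT} S.~Muroga, I.~Toda, and S.~Takasu. Theory of majority decision elements. \emph{J. Franklin Inst.} 271 (1961), 376--418.

\bibitem{Schoof} R.~Schoof. Nonsingular plane cubic curves over finite fields. \emph{J. Combin. Theory Ser. A} 46 (1987), 183--211.

\bibitem{SS} M.~Shub and S.~Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of ``$\mathrm{NP}\neq\mathrm P$?''. \emph{Duke Math. J.} 81 (1995), 47--54.

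\bibitem{SMK} M.~Singh, G.~Mont\'ufar, and G.~Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227.

\end{thebibliography}

\end{document}
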